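\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PA}{\mathit{PAoI}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{On the Age Cost of a Single Erasure\\ in Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates of $K$ packets to a monitor over a memoryless
channel with erasure probability $\epsilon$ and perfect feedback. It
drops an update once the $j$-th packet has been erased $c_j$ times.
Among such policies, Javani, Zorgui and Wang showed that, for fixed
$K\ge3$, the average age of information (AoI) is minimized to first
order in $\epsilon$ by $c_1=c_2=1$ and any $c_3,\dots,c_K>1$. We give a
simpler proof. We compute the cost of one erasure under each of the two
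possible responses, and choose the cheaper response packet by packet.
No moment formulas are needed, and the error term is $O(\epsilon^2)$
uniformly over the policies. For the same family of policies and every
$0<\epsilon<1$, counting received packets gives short proofs of their
bounds on the optimal average AoI, with a sharper lower bound, and of
their results on the tolerances that minimize peak AoI.
\end{abstract}

\section{Introduction}
In remote sensing and networked control, a monitor acts on the last
update it has received, and that update loses value as it gets older.
When an update occupies several uses of an unreliable channel, it can
become stale before its transmission is over.

Age of information (AoI), proposed in \cite{kaul}, measures this
staleness by the time since the monitor's newest update was generated.
The two usual criteria are its time average and the average of its
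values just before deliveries, known as peak AoI \cite{costa}.

Erasure channels have been studied under these criteria in several
settings. In \cite{najm,yates}, the age is evaluated for fixed and for
unlimited incremental redundancy. In \cite{feng}, the source may abandon
an update on the basis of feedback, and a Markov decision process is
used to show that the optimal policy has a threshold structure.
Structural results and lower bounds are obtained for an energy
harvesting source in \cite{bu1} and for parallel channels in \cite{bu2}.

The closest work is that of Javani, Zorgui and Wang \cite{jzw}, whose
model we adopt. An update has $K$ packets, and each packet has its own
tolerance for erasures. We take as their main theorem the first result
announced in their abstract, \cite[Theorem~3]{jzw}: for fixed $K\ge3$,
to first order in the erasure probability $\epsilon$, it is optimal to
restart after an erasure of packet 1 or 2 and to retransmit any later
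packet. Their proof is the only one we know. It expresses two moments of
the successful transmission time and two moments of the wasted time
through nested sums, and expands them in $\epsilon$. It then optimizes
in two stages, first over the positions of the zero-tolerance packets
and then, by a cubic inequality, over their number.

Our proof starts from a smaller question: how much does a single erasure
cost? If it hits packet $j$, restarting costs $j(K+j)$ and
retransmitting costs $3K+1$, in suitable units. To first order these
costs add, so the theorem comes down to comparing two numbers for each
$j$. The resulting expansion agrees with \cite[Eq.~(17)]{jzw} after
regrouping, but the nested sums, the analysis of failed updates and the
two-stage optimization all disappear. Reading a first-order term from
sample paths with one rare event is the idea behind light-traffic
expansions in queueing \cite{rs}; we use no result from that theory.

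We also reprove Theorems 4--8 of \cite{jzw}, for the same family of
policies. The results valid for all $0<\epsilon<1$ follow from counting
received packets instead of channel uses. This sharpens the lower bound
on average AoI, and reduces the longest computation in \cite{jzw}, the
monotonicity of the tolerances minimizing peak AoI, to the change of one
factor in one product.

Section~\ref{sec:pre} gives the model and two lemmas. The proof of the
main theorem is completed in Section~\ref{sec:small} and uses nothing
that comes later. Section~\ref{sec:bounds} bounds the average AoI,
Section~\ref{sec:peak} treats peak AoI, and Section~\ref{sec:con}
concludes.

\noindent\textbf{Notation}. We write $[K]=\{1,\dots,K\}$. The symbol
$O(\cdot)$ refers to $\epsilon\to0$, with constants that depend on $K$
but not on the policy.

\section{System Model and Preliminaries}\label{sec:pre}
Slot $t$ is the interval $[t,t+1)$, for $t=0,1,\dots$. Each slot carries
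one packet and is erased with probability $\epsilon\in(0,1)$,
independently of the others. The source learns the outcome at the end of
the slot. The $K$ packets of an update are sent in order, and the update
is \emph{delivered} when the last one is received.

A \emph{policy} is a vector $\bc=[c_1,\dots,c_K]$ of positive integers.
Packet $j$ is repeated until it is received or has been erased $c_j$
times, and in the latter case the update is dropped. After a delivery or
a drop, the source immediately generates a new update and starts sending
it.

The age $A(t)$ is $t$ minus the generation time of the last update
delivered by time $t$, with an arbitrary finite initial value. The
average AoI is
\[
\Delta(\bc)=\lim_{T\to\infty}\frac1T\int_0^TA(t)\,dt,
\]
and $\PA(\bc)$ is the long-run average of the ages just before
deliveries. Their infima over $\bc$ are $\Delta^*$ and $\PA^*$.

Deliveries divide time into independent and identically distributed
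\emph{cycles}. For a cycle, let $Y$ be its length, $N$ its number of
erasures, and $S$ the age at delivery of the update that ends it. From
any point in a cycle, $K$ unerased slots in a row suffice to end it.
Applying this at the start of the cycle and after each erasure gives
\begin{equation}\label{eq:tail}
\begin{gathered}
K\le S\le Y\le K(N+1),\\
\Pr(N\ge n)\le\bigl(1-(1-\epsilon)^K\bigr)^n\le(K\epsilon)^n .
\end{gathered}
\end{equation}
In particular, $S$ and $Y$ have finite moments of all orders.

The first lemma is the standard renewal formula for age (compare
\cite{yates} and \cite[Lemma~1]{jzw}).

\begin{lemma}\label{lem:renewal}
For every policy, almost surely,
\begin{equation}\label{eq:renewal}
\Delta=\E[S]+\frac{\E[Y^2]}{2\E[Y]},\qquad \PA=\E[S]+\E[Y].
\end{equation}
\end{lemma}
\begin{proof}
During cycle $n\ge2$, the age rises linearly from $S_{n-1}$ to the peak
$S_{n-1}+Y_n$, enclosing the area $S_{n-1}Y_n+Y_n^2/2$. Here $S_{n-1}$
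and $Y_n$ are independent. By the strong law of large numbers, applied
to even and odd $n$ separately, the peaks average to $\E[S]+\E[Y]$, the
areas to $\E[S]\E[Y]+\E[Y^2]/2$, and the lengths to $\E[Y]$. This gives
\eqref{eq:renewal} along delivery times, which suffices because the
ratio of consecutive delivery times tends to $1$.
\end{proof}

The second lemma says that, to first order, only cycles with one erasure
matter.

\begin{lemma}\label{lem:one}
Let $f$ be a polynomial, depending only on $K$, with $f(K,K)=0$. Then
\[
\E[f(S,Y)]=\epsilon\sum_{j=1}^Kf(s_j,y_j)+O(\epsilon^2),
\]
where
\[
(s_j,y_j)=
\begin{cases}
(K,\;K+j), & c_j=1,\\
(K+1,\;K+1), & c_j>1.
\end{cases}
\]
\end{lemma}
\begin{proof}
If $N=0$, then $S=Y=K$ and $f$ vanishes.

If $N=1$, the erasure hits some packet $j\in[K]$ of the cycle's first
update. When $c_j=1$, the first $j$ slots are lost and a new update is
delivered in $K$ more. When $c_j>1$, the first update is delivered one
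slot late. In both cases $(S,Y)=(s_j,y_j)$, and this cycle has
probability $\epsilon(1-\epsilon)^{y_j-1}=\epsilon+O(\epsilon^2)$.

If $N\ge2$, then \eqref{eq:tail} gives $|f(S,Y)|\le CN^d$, with $C,d$
depending only on $K$. Such cycles contribute at most
$\sum_{n\ge2}Cn^d(K\epsilon)^n=O(\epsilon^2)$ in absolute value.
\end{proof}

\section{Average AoI}\label{sec:ave}
We first prove the main theorem, and then turn to bounds that hold for
every erasure probability.

\subsection{AoI When Erasures Are Rare ($\epsilon\to0$)}\label{sec:small}
The following is \cite[Theorem~3]{jzw}, with the error $o(\epsilon)$
improved to $O(\epsilon^2)$.

\begin{theorem}\label{thm:main}
Fix $K\ge3$. As $\epsilon\to0$,
\begin{equation}\label{eq:main}
\Delta^*=\frac{3K}{2}+\frac{\epsilon}{2K}(3K^2-2K+3)+O(\epsilon^2).
\end{equation}
Every policy with $c_1=c_2=1$ and $c_j>1$ for $3\le j\le K$ is optimal
to first order: $\Delta(\bc)=\Delta^*+O(\epsilon^2)$.
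\end{theorem}
\begin{proof}
By Lemma~\ref{lem:renewal},
\begin{equation}\label{eq:excess}
\Delta-\frac{3K}{2}=\E[S-K]+\frac{\E[Y(Y-K)]}{2\E[Y]}.
\end{equation}
By Lemma~\ref{lem:one}, both $\E[Y(Y-K)]$ and $\E[Y-K]$ are
$O(\epsilon)$, so replacing the denominator by $2K$ causes an error of
$O(\epsilon^2)$. Lemma~\ref{lem:one} with $f(s,y)=2K(s-K)+y(y-K)$ now
gives
\begin{equation}\label{eq:sum}
\Delta(\bc)=\frac{3K}{2}+\frac{\epsilon}{2K}\sum_{j=1}^Kw_j+O(\epsilon^2),
\end{equation}
where
\[
w_j=
\begin{cases}
j(K+j), & c_j=1,\\
3K+1, & c_j>1.
\end{cases}
\]
Each $w_j$ depends on the policy only through $c_j$, so we minimize term
by term. For $j\le2$ we have $j(K+j)\le2K+4\le3K+1$, and for $j\ge3$ we
have $j(K+j)>3K+1$. Hence the stated policies minimize the sum, and its
minimum is
\[
(K+1)+(2K+4)+(K-2)(3K+1)=3K^2-2K+3.
\]
The error in \eqref{eq:sum} is uniform in $\bc$, so taking the infimum
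gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The same comparison shows that no other policy is optimal to first order
when $K\ge4$, and that the only further freedom when $K=3$ is the choice
of $c_2$. For $K=2$ it gives $c_1=1$, $c_2>1$ and
$\Delta^*=3+5\epsilon/2+O(\epsilon^2)$, as in \cite{jzw}.
\end{remark}

\begin{remark}
Optimality is also meant to first order in \cite{jzw}, whose proof
discards $o(\epsilon)$ terms. This qualification cannot be removed.
Compare $c_K=2$ with $c_K=3$, the other entries being equal. The cycles
with $N\le2$ agree, except for the one in which packet $K$ is erased
twice in a row. It has probability $\epsilon^2+O(\epsilon^3)$, and its
$(S,Y)$ is $(K,2K+1)$ and $(K+2,K+2)$, respectively. Cycles with $N\ge3$
contribute $O(\epsilon^3)$ by \eqref{eq:tail}. By \eqref{eq:excess}, the
first AoI exceeds the second by
$(2K^2-3K-3)\epsilon^2/(2K)+O(\epsilon^3)$, which is positive for
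$K\ge3$ and small $\epsilon$.
\end{remark}

\subsection{AoI Bounds for All Erasure Probabilities}\label{sec:bounds}
For general $\epsilon$ we look only at unerased slots. The tool is
Wald's identity, in a form that is a discrete version of the principle
that Poisson arrivals see time averages \cite{wolff}.

\begin{lemma}\label{lem:wald}
Let $I$ be the set of slots of the $n$-th cycle, and $U\subseteq I$ the
set of its unerased slots. If $Z_t\ge0$ is determined by the outcomes
before slot $t$, then
\[
\E\Bigl[\sum_{t\in U}Z_t\Bigr]=(1-\epsilon)\,\E\Bigl[\sum_{t\in I}Z_t\Bigr].
\]
In particular, $\E[|U|]=(1-\epsilon)\E[Y]$.
\end{lemma}
\begin{proof}
Both $Z_t$ and the event $\{t\in I\}$ are determined before slot $t$,
which is unerased with probability $1-\epsilon$ independently of the
past. Sum over $t$.
\end{proof}

\begin{theorem}\label{thm:bounds}
For all $K\ge1$ and $0<\epsilon<1$,
\[
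\frac{K}{1-\epsilon}+\frac K2\;\le\;\Delta^*\;\le\;
\frac{3K+\epsilon}{2(1-\epsilon)}.
\]
\end{theorem}
\begin{proof}
Fix a policy. The mean age during slot $t$ is $A(t)+\frac12$. By the
strong law, used as in Lemma~\ref{lem:renewal}, and by
Lemma~\ref{lem:wald}, the long-run average of $A(t)$ over unerased slots
is
\begin{equation}\label{eq:basta}
\frac{\E[\sum_{t\in U}A(t)]}{\E[|U|]}
=\frac{\E[\sum_{t\in I}A(t)]}{\E[Y]}=\Delta-\frac12,
\end{equation}
where $I$ is any cycle after the first.

Let $\tau_1<\tau_2<\cdots$ be the unerased slots, and let $r_m$ count
those that precede $\tau_m$ in its own cycle. After the first cycle, the
update held by the monitor at time $\tau_m$ had its first packet
received in slot $\tau_{m-r_m-K}$. Therefore
\[
A(\tau_m)\ge\tau_m-\tau_{m-r_m-K}\ge(\tau_m-\tau_{m-K})+r_m .
\]
The bracket is a sum of $K$ consecutive gaps between unerased slots, so
it averages to $K/(1-\epsilon)$. Within each cycle, $r_m$ runs through
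$0,1,\dots,|U|-1$ with $|U|\ge K$, so its average is at least $(K-1)/2$.
With \eqref{eq:basta}, this proves the lower bound.

For the upper bound, take $\bc=[n,\dots,n]$ and let $n\to\infty$. Both
$S$ and $Y$ converge to the time needed for $K$ receptions, which has
mean $\mu=K/(1-\epsilon)$ and variance
$\sigma^2=K\epsilon/(1-\epsilon)^2$. Their moments converge too, since
both are dominated by the waiting time for $K$ unerased slots in a row.
By \eqref{eq:renewal}, $\Delta(\bc)$ tends to
$3\mu/2+\sigma^2/(2\mu)$, which is the stated bound.
\end{proof}

This implies \cite[Theorem~4]{jzw}, which has the same upper bound, also
obtained by never dropping an update, and has $\frac K2(1-\epsilon)^{K-1}$
in place of $\frac K2$ in the lower bound. For $K\ge2$ and $\epsilon$
close to $1$, a better lower bound follows from \cite[Theorem~1]{bu1}.

\section{Peak Age of Information}\label{sec:peak}
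Counting received packets also gives the peak AoI in closed form. The
formula below solves the recursions (20)--(22) of \cite{jzw}, but we
derive it directly. Put
\[
a_j=\frac{\epsilon^{c_j}}{1-\epsilon^{c_j}},
\]
which is strictly decreasing in $c_j$.

\begin{lemma}\label{lem:peak}
For every policy and $0<\epsilon<1$,
\begin{equation}\label{eq:peak}
\begin{split}
\PA(\bc)={}&\sum_{j=1}^K\Bigl(\frac1{1-\epsilon}-c_ja_j\Bigr)\\
&+\frac1{1-\epsilon}\sum_{j=1}^K\prod_{h=j+1}^K(1+a_h).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
We show that the two lines are $\E[S]$ and $\E[Y]$.

Let $G_j$ be the number of transmissions that packet $j$ of an update
would need if there were no limit. The $G_j$ are independent and
geometric with mean $1/(1-\epsilon)$, and the update is delivered
exactly when $G_j\le c_j$ for all $j$. Hence $\E[S]=\sum_jm_j$, where
$m_j=\E[G_j\mid G_j\le c_j]$. By memorylessness,
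\[
\E[G_j]=(1-\epsilon^{c_j})m_j+\epsilon^{c_j}(c_j+\E[G_j]),
\]
so $m_j=1/(1-\epsilon)-c_ja_j$.

Each time a $j$-th packet is received, its update goes on to be
delivered with probability $\prod_{h>j}(1-\epsilon^{c_h})$,
independently of the past. The number of $j$-th packets received in a
cycle is thus geometric with mean $\prod_{h>j}(1+a_h)$. Summing over $j$
gives $\E[|U|]$, which equals $(1-\epsilon)\E[Y]$ by
Lemma~\ref{lem:wald}.
\end{proof}

The next result is \cite[Theorem~5]{jzw}. We use the same exchange of
adjacent entries, whose effect can now be read from \eqref{eq:peak}.

\begin{theorem}\label{thm:mono}
For $0<\epsilon<1$, every policy minimizing $\PA$ satisfies
$c_1\le c_2\le\dots\le c_K$.
\end{theorem}
\begin{proof}
If $c_j>c_{j+1}$, exchange the two entries. The only change in
\eqref{eq:peak} is in the $j$-th product, where the factor $1+a_{j+1}$
is replaced by the smaller factor $1+a_j$.
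\end{proof}

\subsection{PAoI When Erasures Are Rare ($\epsilon\to0$)}
The counterpart of Theorem~\ref{thm:main} for peak AoI is
\cite[Theorem~6]{jzw}.

\begin{theorem}
Fix $K\ge1$. As $\epsilon\to0$,
\[
\PA^*=2K+(2K-1)\epsilon+O(\epsilon^2).
\]
Every policy with $c_1=1$ and $c_j>1$ for $2\le j\le K$ attains this
value up to $O(\epsilon^2)$.
\end{theorem}
\begin{proof}
Use \eqref{eq:renewal} and Lemma~\ref{lem:one} with $f(s,y)=s+y-2K$. The
$j$-th term is $j$ if $c_j=1$ and $2$ otherwise. The stated policies
attain $\sum_j\min(j,2)=2K-1$.
\end{proof}

\subsection{Location of the Optimal $c_i$ for PAoI}
Finally, \eqref{eq:peak} allows the one-variable argument used for $K=2$
in \cite[Theorem~7]{jzw} to be applied to any coordinate. This proves
that theorem and \cite[Theorem~8]{jzw} together.

\begin{theorem}
For all $K\ge1$ and $0<\epsilon<1$, a policy minimizing $\PA$ exists,
and every such policy satisfies
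\[
c_1=1,\qquad c_i>\frac{i-1}{1-\epsilon}\quad(2\le i\le K).
\]
If $K=2$, it also satisfies
$c_2\le\lceil(1+\epsilon)/(1-\epsilon)\rceil$.
\end{theorem}
\begin{proof}
The entry $c_1$ enters \eqref{eq:peak} only through
$m_1=\E[G_1\mid G_1\le c_1]$, which is smallest exactly when $c_1=1$.

Fix $i\in[K]$ and all entries other than $c_i$. Then \eqref{eq:peak} is
a constant minus $g(c_i)$, where
\begin{align*}
g(c)&=\frac{(c-B_i)\epsilon^c}{1-\epsilon^c},\\
B_i&=\frac1{1-\epsilon}\sum_{j<i}\;\prod_{h>j,\,h\ne i}(1+a_h)
\ge\frac{i-1}{1-\epsilon}.
\end{align*}
Since $g(c)>0$ exactly when $c>B_i$, an optimal policy has $c_i>B_i$.

If $c\ge B_i+1/(1-\epsilon)$, then $c-1-B_i\ge\epsilon(c-B_i)>0$, and so
$g(c-1)>g(c)$. Thus any entry this large can be lowered with a strict
gain. As $B_i\le K(1-\epsilon)^{-K}$, the minimization reduces to
finitely many policies, and a minimizer exists. For $K=2$ we have
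$B_2=1/(1-\epsilon)$, so a minimizer has
$c_2<2/(1-\epsilon)=1+(1+\epsilon)/(1-\epsilon)$, which is the last
claim.
\end{proof}

\section{Conclusion}\label{sec:con}
For policies with one erasure tolerance per packet, the first-order
optimum of \cite{jzw} follows from comparing the two costs $j(K+j)$ and
$3K+1$ of a single erasure. Within the same family, the bounds on
average AoI and the structure of the tolerances minimizing peak AoI
follow from counting received packets.

\end{document}
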